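# When does empirical likelihood for the tail index have a chi-squared limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood intervals for the tail index are built from scaled log-spacings, and are meant to avoid the assumption that these spacings are exponential. We ask whether they do. Under the usual second-order condition, the likelihood ratio statistic, with or without bias correction, behaves like $\chi^2_1/(1+D_n)$ for an explicit $D_n\ge0$. It has the $\chi^2_1$ limit if and only if the exponential model holds in mean square, whereas the normal interval derived from that model remains valid when the model fails. We find exactly the sample fractions for which the chi-squared limit is guaranteed, identify all limit distributions of the spacings, and give a modified empirical likelihood that is calibrated without any smoothness assumption. Rounding a Burr sample to integers is enough to make the original statistic tend to zero.

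## 1 Introduction

Extrapolation from heavy-tailed data depends on the tail index, so reliable confidence intervals for this parameter are needed. Let $X_1,\ldots,X_n$ be i.i.d. with distribution function $F$ and tail quantile function
$$U(x):=F^{-1}(1-1/x)=x^{\gamma}L(x),\tag{1.1}$$
where $L$ is slowly varying and $\gamma>0$ is the true tail index. Write $X_{n,1}\le\cdots\le X_{n,n}$ for the order statistics. Throughout, $k=k_n\to\infty$ and $k/n\to0$. The scaled log-spacings are
$$Y_j=j(\log X_{n,n-j+1}-\log X_{n,n-j}),\qquad j=1,\ldots,k,$$
and their average is the estimator of Hill (1975). Its bias is usually described by the following assumption.

**Condition $(R_L)$.** For some $\rho<0$ and some function $h$ of constant sign, with $|h|$ regularly varying of index $\rho$,
$$\lim_{x\to\infty}\frac{\log L(tx)-\log L(x)}{h(x)}=\frac{t^\rho-1}{\rho},\qquad t\ge1 .$$

Let $\mathcal F(\gamma,h)$ be the class of distributions satisfying (1.1) and $(R_L)$, and put $b_{n,k}=h((n+1)/(k+1))$.

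Beirlant et al. (1999, 2002) and Feuerverger and Hall (1999) model the $Y_j$ as independent exponential variables. Lu and Peng (2002) instead apply empirical likelihood (EL) to their mean, and Li and Qi (2019) improve the small-sample coverage of that method. Liang and Nolde (2026) add a bias term in which $\rho$ is fixed at a canonical value $\rho_c<0$. They state a $\chi^2_1$ limit under $(R_L)$ and $k^{1/2+\delta}b_{n,k}=O(1)$. Part of their motivation is that EL uses only the means of the spacings and so should be less exposed to misspecification.

This raises a question: can the exponential model fail under $(R_L)$, and does EL protect against the failure? We show that the model can fail precisely when $kb_{n,k}$ is unbounded, which includes every situation in which bias correction is needed. When it fails, the variance formula derived from the exponential model is still correct, but the variance implicitly estimated by EL is too large. In particular, $(R_L)$ and $\sqrt k\,b_{n,k}\to0$ do not imply a chi-squared limit for either the Lu–Peng or the Liang–Nolde statistic.

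Several earlier results are related. Scaled chi-squared limits caused by a variance mismatch are familiar in EL theory (Hjort et al., 2009). Mixtures of exponentials are the classical limits for spacings from a fixed density (Pyke, 1965). Matsui et al. (2013) find sample fractions for which the Hill estimator remains asymptotically normal for rounded Pareto data; the failure studied here occurs while the estimator is still asymptotically normal. Zhou (2026) constructs confidence sets that allow for bias of unknown exponent, assuming an expansion of the density, which excludes our examples.

Section 2 contains the main results. Section 3 applies them to rounded data, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

We treat the two statistics together. Put $u_j=j/(k+1)$ and $\mathbf a_j=\mathbf a(u_j)$, where
$$\text{(H)}\quad \mathbf a(u)=1\qquad\text{or}\qquad\text{(BC)}\quad \mathbf a(u)=(1,u^{-\rho_c})^\top .$$
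For a candidate value $g$ of the tail index, define
$$R(g)=\inf\Big\{-2\sum_{j=1}^k\log(kp_j):\ p_j>0,\ \sum_jp_j=1,\ \sum_jp_j\mathbf a_j(Y_j-\mathbf a_j^\top\boldsymbol\theta)=\mathbf 0,\ \theta_1=g\Big\},\tag{2.1}$$
where the infimum is over $p_1,\ldots,p_k$ and $\boldsymbol\theta$. Design (H) gives the statistic of Lu and Peng, and design (BC) that of Liang and Nolde. The confidence set is $\mathcal I(\alpha)=\{g:R(g)\le z^2\}$, where $z=\Phi^{-1}(1-\alpha/2)$.

The minimizer $\widehat\gamma$ of $R$ is the least squares intercept. Its limiting weight function is $w=1$ in design (H) and
$$w(u)=\frac{1-\rho_c}{\rho_c^2}\big\{1-\rho_c-(1-2\rho_c)u^{-\rho_c}\big\}$$
in design (BC). Set $\sigma^2=\gamma^2\int_0^1w^2$. This equals $\gamma^2$ and $\gamma^2(1-\rho_c)^2/\rho_c^2$, respectively. The next condition makes the bias of $\widehat\gamma$ negligible.

**Condition (B).** Either $\sqrt k\,b_{n,k}\to0$, or the design is (BC) with $\rho_c=\rho$ and $\sqrt k\,b_{n,k}=O(1)$.

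For small $p>0$ let
$$\Lambda(p)=\int_0^p\log\frac{U(1/s)}{U(1/p)}\,ds,\qquad \Lambda_n(y)=n\Lambda(y/n),\qquad r_n(y)=\Lambda_n(y)-\gamma y .$$
The ratio $\Lambda(p)/p$ is the population version of the Hill estimator at level $p$, so $r_n(y)/y$ is the bias curve. The behaviour of $R$ depends on the increments of $r_n$ over distances of order one, through
$$D_n=\frac1{k\sigma^2}\iint_{0<x<y<k}w(y/k)^2\,\{r_n(y)-r_n(x)\}^2\,e^{-(y-x)}\,dx\,dy .\tag{2.2}$$

**Theorem 2.1.** *Let $F\in\mathcal F(\gamma,h)$ and assume (B). Then $\sqrt k(\widehat\gamma-\gamma)\overset d\to\mathcal N(0,\sigma^2)$ and, whether or not $D_n$ is bounded,*
$$(1+D_n)\,R(\gamma)\overset d\to\chi_1^2 .\tag{2.3}$$
*The set $\mathcal I(\alpha)$ is an interval with endpoints*
$$\widehat\gamma\pm z\sigma\sqrt{(1+D_n)/k}\;\{1+o_p(1)\}.\tag{2.4}$$
*Moreover, the following are equivalent:*

1. $R(\gamma)\overset d\to\chi^2_1$;
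2. $D_n\to0$;
3. *for each $n$ there are i.i.d. standard exponential variables $E_1,\ldots,E_k$, possibly on an enlarged probability space, such that*
$$\frac1k\sum_{j=1}^kw(u_j)^2(Y_j-\gamma E_j)^2\overset p\to0 .$$

Appendix A.2 contains the proof. The normal limit is known (Csörgő et al., 1985; Beirlant et al., 2002) and is included for comparison.

**Remark 1.** The interval $\widehat\gamma\pm z\widehat\gamma\,(k^{-1}\int_0^1 w^2)^{1/2}$ takes its variance from the exponential model, yet its coverage tends to $1-\alpha$ for every $F\in\mathcal F(\gamma,h)$. The coverage of $\mathcal I(\alpha)$ is $2\Phi(z\sqrt{1+D_n})-1+o(1)$. The error of EL is therefore always conservative, and its cost is the factor $\sqrt{1+D_n}$ in length.

**Remark 2.** Suppose that $U$ is ultimately continuously differentiable and satisfies the von Mises condition $xU'(x)/U(x)\to\gamma$. Then $\Lambda'(p)\to\gamma$, so $D_n\to0$. This covers the Student and Burr distributions simulated by Liang and Nolde.

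The next result determines when $(R_L)$ alone is sufficient.

**Theorem 2.2.** *Fix $\gamma$, $h$ and a sequence $k_n$ satisfying (B).*

*(a) If $kb_{n,k}=O(1)$, then $R(\gamma)\overset d\to\chi^2_1$ for every $F\in\mathcal F(\gamma,h)$.*

*(b) If $kb_{n,k}$ is unbounded, then for every $c\in[0,1]$ there is an $F\in\mathcal F(\gamma,h)$, having a density, such that $R(\gamma)\overset d\to c\chi^2_1$ along a subsequence.*

This is proved in Appendix A.3.

**Remark 3.** Consider the hypothesis $k^{1/2+\delta}b_{n,k}=O(1)$ in Theorem 2.2 of Liang and Nolde (2026). For a fixed $\delta>0$, it guarantees their conclusion if and only if $\delta\ge1/2$. If it is required for all $\delta>0$ simultaneously, their conclusion holds, but then $k=n^{o(1)}$. The step that fails for $\delta<1/2$ is the convergence of the sample second moments of the estimating functions. Condition $(R_L)$ controls partial sums of the errors in the exponential approximation, which is not enough to control their squares.

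We next describe how far from exponential the spacings can be. Let $\widehat\mu_n$ be the empirical distribution of $Y_1,\ldots,Y_k$. Let $\mathcal M_\gamma$ be the set of laws of $\zeta(0,E]$, where $\zeta$ is a stationary random measure on $\mathbb R$ with $\mathbb E\zeta(0,1]\le\gamma$, and $E$ is an independent standard exponential variable.

**Theorem 2.3.** *(a) Under (1.1), every subsequence has a further subsequence along which $\widehat\mu_n$ converges weakly, in probability, to a member of $\mathcal M_\gamma$.*

*(b) If $F\in\mathcal F(\gamma,h)$ and $kb_{n,k}=O(1)$, the only limit is the exponential law with mean $\gamma$.*

*(c) If $kb_{n,k}$ is unbounded, every member of $\mathcal M_\gamma$ is such a limit for some $F\in\mathcal F(\gamma,h)$ having a density.*

The proof is also in Appendix A.3.

**Remark 4.** The set $\mathcal M_\gamma$ contains all scale mixtures of exponentials with mean at most $\gamma$, certain lattice laws, and the point mass at zero. The last is common to all $\gamma$. Hence, when $kb_{n,k}$ is unbounded, no weakly continuous functional of $\widehat\mu_n$ estimates $\gamma$ consistently throughout $\bigcup_\gamma\mathcal F(\gamma,h)$. For example, the median of the $Y_j$ can tend to zero.

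Calibration can be restored by reweighting the contribution of each observation instead of each spacing. Let $v(u)=\frac{d}{du}\{uw(u)\}$ and define
$$I_i=\sum_{j=i}^kv(u_j)\frac{Y_j}{j},\qquad \widetilde Y_i=\widehat\gamma+I_i-\frac1k\sum_{l=1}^kI_l,\qquad i=1,\ldots,k .$$
For $\rho_c=-1$ we have $v(u)=4-12u$. Let $\widetilde R$ be the ordinary EL ratio statistic for the mean of the $\widetilde Y_i$.

The use of pseudo-values follows the jackknife EL of Jing et al. (2009). In design (H), the $\widetilde Y_i$ are simply the log-excesses over $X_{n,n-k}$; see Worms and Worms (2011) for an earlier EL based on excesses.

**Theorem 2.4.** *Under (1.1), the set $\{g:\widetilde R(g)\le z^2\}$ is an interval with endpoints $\widehat\gamma\pm z\sigma k^{-1/2}\{1+o_p(1)\}$. If also $F\in\mathcal F(\gamma,h)$ and (B) holds, then $\widetilde R(\gamma)\overset d\to\chi^2_1$.*

The proof is in Appendix A.4.

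## 3 Application

Counts and sizes are recorded as integers, and for such data $D_n$ can be evaluated. Let $X_i=\lceil X_i^*\rceil$, where the tail quantile function $U^*$ of $X_i^*$ satisfies the von Mises condition of Remark 2. Put
$$\kappa_n=\frac{k}{\gamma\,U^*(n/k)} .$$
This is asymptotically the expected number of observations equal to $U(n/k)$. Define
$$Q(\kappa)=\frac{\int_0^1w(u)^2\big\{\kappa u^{1+\gamma}\coth(\kappa u^{1+\gamma}/2)-1\big\}\,du}{\int_0^1w(u)^2\,du}.$$
The function $Q$ increases from $Q(0+)=1$ and satisfies $Q(\kappa)\asymp1+\kappa$.

**Theorem 3.1.** *For rounded data and every intermediate sequence $k$, we have $1+D_n\sim Q(\kappa_n)$, and the endpoints of $\mathcal I(\alpha)$ satisfy (2.4).*

See Appendix A.5. No bias condition is needed here. The length of $\mathcal I(\alpha)$ has exact order $\{1/k+1/U^*(n/k)\}^{1/2}$, so once ties are frequent, using more order statistics makes the interval longer. If $U^*(x)\sim Cx^\gamma$, no intermediate sequence gives a length of smaller order than $n^{-\gamma/(2+2\gamma)}$.

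**Example.** Let $P(X^*>x)=(1+x^{3/4})^{-4/3}$, one of the Burr distributions used by Liang and Nolde. Then $U^*(x)=x(1-x^{-3/4})^{4/3}$, so $\gamma=1$ and $(R_L)$ holds with $h(x)=x^{-3/4}$. Rounding changes $\log U^*$ by $O(1/x)=o(h(x))$. The rounded distribution therefore satisfies $(R_L)$ with the same $h$.

Take $k\sim Cn^\beta$ with $0<\beta<3/5$. Then $k^{1/2+\delta}b_{n,k}\to0$ for some $\delta>0$, and $\kappa_n\sim k^2/n$. Theorems 2.1, 2.4 and 3.1 give the following, along the full sequence.

| | Limit of $R(\gamma)$ | Order of length of $\mathcal I(\alpha)$ | Limit of $\widetilde R(\gamma)$ | Order of length using $\widetilde R$ |
|---|---|---|---|---|
| $\beta<1/2$ | $\chi_1^2$ | $n^{-\beta/2}$ | $\chi_1^2$ | $n^{-\beta/2}$ |
| $\beta=1/2$ | $\chi_1^2/Q(C^2)$ | $n^{-1/4}$ | $\chi_1^2$ | $n^{-1/4}$ |
| $1/2<\beta<3/5$ | $0$ | $n^{-(1-\beta)/2}$ | $\chi_1^2$ | $n^{-\beta/2}$ |

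In the last row the coverage of $\mathcal I(\alpha)$ tends to one at every nominal level, and the interval is too long by a power of $n$.

## 4 Conclusion

EL based on log-spacings does not relax the exponential model, since it is correctly calibrated exactly when that model holds in weighted mean square. The second-order condition guarantees this if and only if $kb_{n,k}=O(1)$. For $h(x)=x^\rho$ this means $k=O(n^{|\rho|/(1+|\rho|)})$, well below the order $n^{2|\rho|/(1+2|\rho|)}$ at which bias begins to matter. For larger $k$ one can assume a von Mises condition, or use $\widetilde R$, which keeps the same point estimate and has no additional tuning parameter.

Our results are asymptotic and concern a fixed distribution with independent observations. We have not studied the finite-sample coverage of $\widetilde R$, and it does not remove bias caused by a misspecified $\rho_c$.

## References

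Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. *Extremes* 2, 177–200.

Beirlant, J., Dierckx, G., Guillou, A. and Stărică, C. (2002). On exponential representations of log-spacings of extreme order statistics. *Extremes* 5, 157–180.

Csörgő, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Ann. Statist.* 13, 1050–1077.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* 27, 760–781.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3, 1163–1174.

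Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* 37, 1079–1111.

Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *J. Amer. Statist. Assoc.* 104, 1224–1232.

Kallenberg, O. (2017). *Random Measures, Theory and Applications.* Springer.

Li, Y. and Qi, Y. (2019). Adjusted empirical likelihood method for the tail index of a heavy-tailed distribution. arXiv:1904.08420.

Liang, H. and Nolde, N. (2026). Bias-corrected empirical likelihood-based inference for the tail index under heavy-tailed models. arXiv:2606.14085.

Lu, J.-C. and Peng, L. (2002). Likelihood based confidence intervals for the tail index. *Extremes* 5, 337–352.

Matsui, M., Mikosch, T. and Tafakori, L. (2013). Estimation of the tail index for lattice-valued sequences. *Extremes* 16, 429–455.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.

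Pyke, R. (1965). Spacings. *J. Roy. Statist. Soc. B* 27, 395–449.

Worms, J. and Worms, R. (2011). Empirical likelihood based confidence regions for first order parameters of a heavy tailed distribution. arXiv:1008.3229.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

## Appendix A: Proofs

### A.1 Preliminaries

Write $b=b_{n,k}$. The letter $C$ denotes constants not depending on $n$. The variables $V$ and $E$ are independent, uniform on $(0,1)$ and standard exponential, respectively.

**Regular variation.** We use standard facts from de Haan and Ferreira (2006, Appendix B). By Potter's bounds, for every $\eta>0$ and all large $x$,
$$|\log L(tx)-\log L(x)|\le\eta(1+\log t),\qquad t\ge1.\tag{A.1}$$
Condition $(R_L)$ is equivalent to $\log L(x)=c_0+\{1+o(1)\}h(x)/\rho$ for a constant $c_0$. By the uniform convergence theorem for a negative index, it implies
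$$\log L(n/y)=c_0+(b/\rho)(y/k)^{-\rho}+o(|b|)\quad\text{uniformly in }0<y\le2k.\tag{A.2}$$
Since $r_n(y)=\int_0^y\{\log L(n/x)-\log L(n/y)\}\,dx$, (A.1) gives
$$\sup_{0<y\le2k}|r_n(y)|/y\to0.\tag{A.3}$$

**Poisson representation.** Write $X_{n,n-j+1}=U(1/V_{n,j})$, where the $V_{n,j}$ are uniform order statistics. The number of points $nV_{n,j}$ in $(0,2k]$ is binomial. Its law is within total variation distance $2k/n$ of the Poisson law with mean $2k$ (Barbour and Hall, 1984). Given their number, the points are an ordered uniform sample.

We can therefore arrange that, with probability tending to one, $nV_{n,j}=\Gamma_j\le2k$ for all $j\le k+1$, where $\Gamma_1<\Gamma_2<\cdots$ is a unit-rate Poisson process. It suffices to work with
$$Y_j=j\log\frac{U(n/\Gamma_j)}{U(n/\Gamma_{j+1})},\qquad E_j=j\log\frac{\Gamma_{j+1}}{\Gamma_j}.$$
The $E_j$ are i.i.d. standard exponential.

For a function $H\ge0$, put
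$$S(H)=\sum_{j\ge1}H(\Gamma_j,\Gamma_{j+1}),\qquad\langle H\rangle=\iint_{0<x<y}H(x,y)e^{-(y-x)}\,dx\,dy .$$
Then
$$\mathbb ES(H)=\langle H\rangle,\qquad\operatorname{Var}S(H)\le3\langle H^2\rangle.\tag{A.4}$$
The mean follows from the Mecke formula. For the variance, write $H_j$ for the $j$th summand. The same formula shows that $2\sum_{i+1<j}H_iH_j$ has mean at most $\langle H\rangle^2$. The remaining terms of $S(H)^2$ satisfy $\sum H_j^2+2\sum H_jH_{j+1}\le3\sum H_j^2$.

**Spacings as increments of $\Lambda_n$.** Let $\nu$ be the Stieltjes measure of the nondecreasing, right-continuous function $p\mapsto-\log U(1/p)$. By Fubini's theorem, $\Lambda(p)=\int_{(0,p]}s\,\nu(ds)$. Thus $\Lambda$ is nondecreasing and $Y_j=\int_{(\Gamma_j,\Gamma_{j+1}]}(j/y)\,d\Lambda_n(y)$. Setting
$$Y_j^\circ=\Lambda_n(\Gamma_{j+1})-\Lambda_n(\Gamma_j),\qquad E_j^\circ=\Gamma_{j+1}-\Gamma_j,$$
we obtain
$$Y_j=\vartheta_jY_j^\circ,\qquad E_j=\vartheta_j'E_j^\circ,\qquad\vartheta_j,\vartheta'_j\in[j/\Gamma_{j+1},\,j/\Gamma_j].$$
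The strong law and (A.3) now yield
$$\max_{k^{1/4}<j\le k}\big(|\vartheta_j-1|+|\vartheta_j'-1|\big)=o_p(1),\qquad\sum_{j\le k^{1/4}}(Y_j+Y_j^\circ+E_j+E_j^\circ)=O_p(k^{1/4}).\tag{A.5}$$

Let $G(y)=w(y/k)^2\mathbf 1\{0<y\le k\}$. For a polynomial $f$, put
$$H_f(x,y)=G(y)\{\gamma f(y-x)+r_n(y)-r_n(x)\}^2 .$$

**Lemma A.1.** *Under (1.1), $\langle H_f\rangle=k\sigma^2\{\mathbb Ef(E)^2+D_n\}+o(k)$.*

*Proof.* On expanding the square, the two square terms contribute $k\sigma^2\mathbb Ef(E)^2+O(1)$ and $k\sigma^2D_n$. With $t=y-x$, the cross term is
$$2\gamma\int_0^\infty f(t)e^{-t}\int_0^kr_n(x)\big\{G(x)\mathbf 1\{x>t\}-G(x+t)\big\}\,dx\,dt .$$
The supremum and total variation of $G$ do not depend on $n$. Hence the inner integral is at most $Ct\sup_{(0,k]}|r_n|$ in absolute value, and the cross term is $o(k)$ by (A.3). ∎

**Expansion of the EL ratio.** The next lemma is a deterministic form of the usual quadratic approximation (Owen, 1990) that allows the residual variance to diverge. Let $A=k^{-1}\sum\mathbf a_j\mathbf a_j^\top$ and let $w_j$ be the first coordinate of $A^{-1}\mathbf a_j$. Then $\widehat\gamma=k^{-1}\sum w_jY_j$. Since $A=\int_0^1\mathbf a\mathbf a^\top+O(1/k)$, we have $w_j=w(u_j)+O(1/k)$ uniformly in $j$.

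Let $\widehat{\boldsymbol\theta}$ be the least squares estimator, with residuals $e_j$, and set
$$s^2=k^{-2}\sum_jw_j^2e_j^2,\qquad\varepsilon=\max_j|e_j|/(ks).$$

**Lemma A.2.** *For any real data with $s>0$ and $\varepsilon\to0$, we have $R(\widehat\gamma+ts)=t^2\{1+O(\varepsilon)\}$ uniformly for $t$ in bounded sets. The set $\{R\le z^2\}$ is an interval with endpoints $\widehat\gamma\pm zs\{1+O(\varepsilon)\}$.*

*Proof.* Write $p_j=(1+\delta_j)/k$, with $\sum\delta_j=0$. The objective in (2.1) is $K=\sum\psi(\delta_j)$, where $\psi(d)=2\{d-\log(1+d)\}$. If $K\le K_0$, the $\delta_j$ are bounded above, and so $\|\delta\|^2\le CK$, with $C$ depending on $K_0$.

The estimating equation has the unique solution
$$\boldsymbol\theta(\delta)=\widehat{\boldsymbol\theta}+\Big(A+\frac1k\sum_j\delta_j\mathbf a_j\mathbf a_j^\top\Big)^{-1}\frac1k\sum_j\delta_j\mathbf a_je_j .$$
The two averages are $O(k^{-1/2}\|\delta\|)$ and $O(k^{-1/2}\|\delta\|\max|e_j|)$. Consequently, on $\{K\le K_0\}$,
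$$t(\delta):=\frac{\theta_1(\delta)-\widehat\gamma}{s}=\sum_j\delta_jq_j+O(\varepsilon K),\qquad q_j=\frac{w_je_j}{ks}.$$
Here $\sum q_j=0$, $\sum q_j^2=1$ and $\max|q_j|\le C\varepsilon$.

For $d>-1$ and $l<1$,
$$\psi(d)+\psi(-l)-2ld=\psi\big((1+d)(1-l)-1\big)\ge0 .$$
Apply this with $d=\delta_j$ and $l=\pm\sqrt K\,q_j$, and sum over $j$. This gives $|t(\delta)|\le\sqrt K\{1+O(\varepsilon)\}$.

Conversely, along the path $\delta=\tau q$ with $\tau$ bounded, $t(\delta)=\tau\{1+O(\varepsilon)\}$ and $K=\tau^2\{1+O(\varepsilon)\}$. The intermediate value theorem gives the matching upper bound on $R$.

Finally, $\{R\le z^2\}$ is the image of the compact convex set $\{K\le z^2\}$ under the continuous map $\theta_1$. It is therefore an interval, and the preceding bounds locate its endpoints. ∎

**Linear statistics.** Let $f$ be a linear combination of the components of $\mathbf a$, and put $\lambda_j=\log\{L(n/\Gamma_j)/L(n/\Gamma_{k+1})\}$. Summation by parts gives
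$$\frac1k\sum_{j=1}^kf(u_j)(Y_j-\gamma E_j)=\frac1k\sum_{j=1}^k\{jf(u_j)-(j-1)f(u_{j-1})\}\lambda_j.\tag{A.6}$$
The coefficients in braces are bounded, because $uf(u)$ is continuously differentiable on $[0,1]$. Also $\sum_j\log(\Gamma_{k+1}/\Gamma_j)=\sum_jE_j$. Hence (A.1) shows that (A.6) is $o_p(1)$. Under (1.1) alone, we conclude that $\widehat{\boldsymbol\theta}$ tends in probability to $\gamma$ in design (H) and to $(\gamma,0)^\top$ in design (BC). In both cases
$$\max_j|e_j-(Y_j-\gamma)|=o_p(1).\tag{A.7}$$

**Quadratic statistics.** Put
$$T=\sqrt{k(1+D_n)},\qquad J_n=\sup_{0\le x\le y\le2k}\{\Lambda_n(y)-\Lambda_n(x)-2\gamma(y-x)\}.$$

**Lemma A.3.** *Assume (1.1) and $J_n=o(T)$. Then*
$$\sum_{j=1}^kw(u_j)^2(Y_j-\gamma)^2=\sigma^2T^2+o_p(T^2),\tag{A.8}$$
$$\sum_{j=1}^kw(u_j)^2(Y_j-\gamma E_j)^2=k\sigma^2D_n+o_p(T^2).\tag{A.9}$$
*Moreover $s=(\sigma T/k)\{1+o_p(1)\}$ and $\varepsilon=o_p(1)$, and (2.4) holds.*

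*Proof.* Take $f(t)=t-1$ or $f=0$. By the monotonicity of $\Lambda_n$ and the definition of $J_n$,
$$H_f\le C(1+y-x+J_n)^2\,\mathbf 1\{y\le k\}.$$
Separating the cases $J_n\le1+y-x$ and $J_n>1+y-x$, we get
$$H_f^2\le C(1+y-x)^4\,\mathbf 1\{y\le k\}+CJ_n^2H_f .$$
Thus $\langle H_f^2\rangle=O(k+J_n^2T^2)=o(T^4)$. By (A.4) and Lemma A.1, the sums
$$\sum_{j\ge1}G(\Gamma_{j+1})(Y_j^\circ-\gamma)^2,\qquad\sum_{j\ge1}G(\Gamma_{j+1})(Y_j^\circ-\gamma E_j^\circ)^2$$
have the expansions on the right of (A.8) and (A.9).

View these sums as squared Euclidean norms of vectors, each of norm $O_p(T)$. We pass to the left sides of (A.8) and (A.9) in three steps, each of which changes the vectors by $o_p(T)$ in norm. We use
$$M:=\max_{\Gamma_{j+1}\le2k}(1+E_j^\circ+Y_j^\circ)\le J_n+O_p(\log k)=o_p(T).$$

*Step 1: range of summation.* The sets $\{j:\Gamma_{j+1}\le k\}$ and $\{1,\ldots,k\}$ differ in $O_p(\sqrt k)$ consecutive indices, whose gaps $E_j^\circ$ add up to $O_p(\sqrt k)$. Over these indices,
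$$\sum(1+E_j^\circ+Y_j^\circ)^2\le M\{O_p(\sqrt k)+J_n\}=o_p(T^2).$$
So we may sum over $j\le k$ with weights $w(\Gamma_{j+1}/k)^2$.

*Step 2: weights.* Almost surely the ratios $\Gamma_{j+1}/j$ are bounded away from zero and infinity. Uniformly in $j\le k$, therefore,
$$|w(\Gamma_{j+1}/k)-w(u_j)|\le O_p(1)\,(j/k)^{-\rho_c}\big(|\Gamma_{j+1}/j-1|+1/k\big).$$
In design (H) the left side is zero. Since $\mathbb E(\Gamma_{j+1}/j-1)^2\le3/j$, the sum of the squares of these differences is $O_p(1)$. Replacing $w(\Gamma_{j+1}/k)$ by $w(u_j)$ thus changes the vectors by $O_p(M)$.

*Step 3: spacings.* The vectors $(w(u_j)Y_j^\circ)_{j\le k}$ and $(E_j^\circ)_{j\le k}$ have norm $O_p(T)$. By (A.5), replacing $Y_j^\circ,E_j^\circ$ by $Y_j,E_j$ changes them by $o_p(T)$.

This proves (A.8) and (A.9). From (A.5) and the bound on $M$ we also have $\max_jY_j=o_p(T)$. Together with (A.7), (A.8) and $w_j=w(u_j)+O(1/k)$, this gives the statements about $s$ and $\varepsilon$. Lemma A.2 then gives (2.4). ∎

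### A.2 Proof of Theorem 2.1

By (A.2), $\lambda_j=(b/\rho)(u_j^{-\rho}-1)+o_p(|b|)$ uniformly in $j\le k$. Insert this in (A.6) with $f=w$, pass to the Riemann integral and integrate by parts. Using $w_j=w(u_j)+O(1/k)$ and $k^{-1}\sum w_j=1$, we obtain
$$\widehat\gamma-\gamma=\frac\gamma k\sum_{j=1}^kw(u_j)(E_j-1)+b\int_0^1w(u)u^{-\rho}\,du+o_p(|b|)+O_p(1/k).$$
The integral vanishes in design (BC) when $\rho=\rho_c$. Condition (B) and the Lindeberg theorem give the normal limit.

Integrating (A.2) yields
$$r_n(y)=\frac{kb}{1-\rho}(y/k)^{1-\rho}+o(k|b|)\quad\text{uniformly on }(0,2k].$$
Hence, uniformly in $0\le x\le y\le2k$,
$$|r_n(y)-r_n(x)|\le C|b|(y-x)+o(k|b|).\tag{A.10}$$
It follows that $J_n=o(k|b|)=o(\sqrt k)$, so Lemma A.3 applies and gives (2.4). Since $(\gamma-\widehat\gamma)/s=O_p(1)$, Lemma A.2 gives
$$R(\gamma)=\frac{k(\widehat\gamma-\gamma)^2}{\sigma^2(1+D_n)}\{1+o_p(1)\},$$
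which proves (2.3).

Along any subsequence with $D_n\to D\in[0,\infty]$, the limit of $R(\gamma)$ is $\chi_1^2/(1+D)$. Thus statements 1 and 2 are equivalent. Statement 2 implies statement 3 by (A.9). If statement 3 holds, the triangle inequality and the law of large numbers give $k^{-1}\sum w(u_j)^2(Y_j-\gamma)^2\overset p\to\sigma^2$. Then (A.8) forces $D_n\to0$. ∎

### A.3 Proofs of Theorems 2.2 and 2.3

**Theorems 2.2(a) and 2.3(b).** If $kb=O(1)$, then (B) holds, and (A.10) gives $D_n=O(b^2)+o(k^2b^2)\to0$. Both assertions follow from Theorem 2.1. For the second, use statement 3 in design (H).

**Theorem 2.3(a).** Let $\xi_n$ be the measure $d\Lambda_n$ restricted to $(0,k]$. Put $\zeta_n=\xi_n(kV+\cdot)$, and let $\mu_n$ be the law of $\zeta_n(0,E]$.

Let $\phi:[0,\infty)\to[0,1]$ be Lipschitz. By (A.3) and (A.5), $k^{-1}\sum|Y_j-Y_j^\circ|=o_p(1)$. Apply (A.4) to
$$H(x,y)=\phi\big(\Lambda_n(y)-\Lambda_n(x)\big)\mathbf 1\{y\le k\}.$$
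The variance of $S(H)$ is at most $3k$, and its range of summation differs from $\{1,\ldots,k\}$ in $O_p(\sqrt k)$ indices. Since $P(kV+E>k)\le1/k$, it follows that
$$\int\phi\,d\widehat\mu_n=\langle H\rangle/k+o_p(1)=\int\phi\,d\mu_n+o_p(1).\tag{A.11}$$

For a bounded interval $I$, Fubini's theorem gives $\mathbb E\zeta_n(I)\le|I|\Lambda_n(k)/k\to\gamma|I|$. Random measures whose masses on bounded sets are tight are relatively compact in distribution for the vague topology (Kallenberg, 2017, Chapter 4). Let $\zeta$ be a subsequential limit of $\zeta_n$.

Shifting $\zeta_n$ by $t$ changes its law by at most $|t|/k$ in total variation, so $\zeta$ is stationary. By Fatou's lemma its intensity is at most $\gamma$, and in particular it has no fixed atoms. Hence $\zeta_n(0,t]\overset d\to\zeta(0,t]$ for every $t>0$. Integrating over $t$ and using (A.11) proves the assertion.

**A construction.** Call a nondecreasing, right-continuous function $\Pi$ on $\mathbb R$ a *profile* with period $P$ if $\Pi(0)=0$ and $\Pi(y)-\gamma y$ is $P$-periodic. Then $|\Pi(y)-\gamma y|\le\gamma P$. Let $\mu(\Pi)$ be the law of $Z=\Pi(PV+E)-\Pi(PV)$, and put
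$$D(\Pi)=\gamma^{-2}\,\mathbb E(Z-\gamma E)^2 .$$
Write $d_{BL}$ for the bounded Lipschitz metric on probability laws.

**Lemma A.4.** *Suppose that $kb$ is unbounded, and let $\Pi_1,\Pi_2,\ldots$ be profiles with periods $P_1,P_2,\ldots$. There are an $F\in\mathcal F(\gamma,h)$ having a density and integers $n_i\uparrow\infty$ such that*
$$D_{n_i}-D(\Pi_i)\to0,\qquad d_{BL}\big(\mu_{n_i},\mu(\Pi_i)\big)\to0 .$$

*Proof.* Convolve $\Pi_i$ with a narrow Gaussian density and subtract its value at zero. By dominated convergence, this changes $D(\Pi_i)$ and $\mu(\Pi_i)$ as little as we wish. We may therefore assume that each $\Pi_i$ has a continuous positive derivative.

Redefine $h$ on a bounded set so that $0<|h|\le\gamma/2$ on $[1,\infty)$. Put
$$\varphi(p)=p+\gamma^{-1}\int_0^ph(1/t)\,dt,\qquad\varphi_n(y)=n\varphi(y/n).$$
Then $1/2\le\varphi'\le3/2$, and $\varphi_n'\to1$ uniformly on $(0,2k]$.

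Both $\mu_n$ and
$$D_n=\sigma^{-2}\,\mathbb E\big[G(kV+E)\{\Lambda_n(kV+E)-\Lambda_n(kV)-\gamma E\}^2\big]\tag{A.12}$$
depend only on the restriction of $\Lambda_n$ to $(0,k]$. Let $\mu_{n,i}$ and $D_{n,i}$ be their values when $\Lambda_n$ is replaced by $\Pi_i\circ\varphi_n$.

The law of $\varphi_n(kV)$ is within $o(1)$ of the uniform law on $(0,k)$ in total variation, and $\varphi_n(kV)/k-V\to0$. So, for fixed $i$,
$$\big(V,\ \varphi_n(kV)\bmod P_i,\ \varphi_n(kV+E)-\varphi_n(kV),\ E\big)\overset d\to(V,\ P_iV',\ E,\ E),$$
where $V'$ is a further independent uniform variable. For $\Pi_i\circ\varphi_n$, the expression in braces in (A.12) is bounded in absolute value by $\gamma(2P_i+E)$. Hence $D_{n,i}\to D(\Pi_i)$ and $\mu_{n,i}\to\mu(\Pi_i)$ as $n\to\infty$.

Put $\eta_i=1/\{8i(1+P_i)^2\}$. Given $n_i$, write $k_i=k_{n_i}$. Let $A_i$ and $B_i$ be the least multiples of $P_i$ exceeding $\eta_ik_i$ and $2k_i$, and set $W_i=[A_i/n_i,B_i/n_i]$. Choose increasing $n_i$ recursively, from a subsequence on which $k|b|\to\infty$, so large that:

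- (i) $W_i\subset(0,1/2)$ lies strictly to the left of $W_{i-1}$, $A_i\le2\eta_ik_i$, and $P_i/n_i\le1/n_{i-1}$;
- (ii) $P_i/n_i\le i^{-1}p\,|h(1/p)|$ whenever $\varphi(p)\in W_i$;
- (iii) $|D_{n_i,i}-D(\Pi_i)|+d_{BL}(\mu_{n_i,i},\mu(\Pi_i))\le1/i$.

Requirements involving $i-1$ are omitted for $i=1$. To see that (ii) can be met, note that on the range concerned $np/k$ lies between two positive constants depending only on $i$. Thus $np\,|h(1/p)|\ge c_ik|b|$ for some $c_i>0$, and this tends to infinity along the chosen subsequence.

Define $\Psi(t)=\Pi_i(n_it)/n_i$ for $t\in W_i$, and $\Psi(t)=\gamma t$ elsewhere. The two formulas agree at the endpoints of each $W_i$. Set
$$\Lambda=\Psi\circ\varphi,\qquad\log U(1/p)=\int_p^1\frac{d\Lambda(t)}t .$$
The function $U$ is increasing and locally bi-Lipschitz, so it defines a distribution $F$ with a density. The function associated with $F$ in Section 2 is this $\Lambda$, because $t\,\nu(dt)=d\Lambda(t)$.

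By (ii), the difference $\Delta=\Lambda-\gamma\varphi$ is $o(p\,|h(1/p)|)$ as $p\to0$. Integration by parts and Karamata's theorem give
$$\log L(1/p)=\int_p^1\frac{h(1/t)}t\,dt-\frac{\Delta(p)}p+\int_p^1\frac{\Delta(t)}{t^2}\,dt=c_0+\{1+o(1)\}\frac{h(1/p)}\rho .$$
Thus $F\in\mathcal F(\gamma,h)$.

By (i), $\Lambda_{n_i}=\Pi_i\circ\varphi_{n_i}$ on $[4\eta_ik_i,k_i]$, and $|\Lambda_{n_i}-\gamma\varphi_{n_i}|\le\gamma(1+P_i)$ on all of $(0,k_i]$. Only the event $\{V<4\eta_i\}$ therefore contributes to $|D_{n_i}-D_{n_i,i}|$ and $d_{BL}(\mu_{n_i},\mu_{n_i,i})$. Both are at most $C\eta_i(1+P_i)^2\le C/i$, with $C$ independent of $i$. Together with (iii), this proves the lemma. ∎

**Theorem 2.2(b).** Take $\Pi(y)=\gamma\omega\lfloor y/\omega\rfloor$, where $\omega>0$. Then $\mathbb E(Z\mid E)=\gamma E$. Counting pairs of lattice points in $(\omega V,\omega V+E]$ gives
$$\mathbb EZ^2=\gamma^2\omega\sum_{l\in\mathbb Z}e^{-|l|\omega}=\gamma^2\omega\coth(\omega/2).$$
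So $D(\Pi)=\omega\coth(\omega/2)-2$, which takes every value in $(0,\infty)$. Choose such profiles with $1/\{1+D(\Pi_i)\}\to c$, and apply Lemma A.4 and (2.3).

**Theorem 2.3(c).** By Lemma A.4 and (A.11), it suffices to approximate the law of $\zeta(0,E]$ by laws $\mu(\Pi)$.

Fix $l>1$ and let $\zeta^1,\zeta^2,\ldots$ be independent copies of $(1-1/l)\zeta$. Place the restrictions of $\zeta^1,\ldots,\zeta^N$ to $(0,l]$ side by side on $(0,Nl]$. By the strong law, two statements hold almost surely as $N\to\infty$:

- the mass per unit length converges to a number less than $\gamma$;
- the average over $m\le N$ of the conditional laws of $\zeta^m(lV,lV+E]$ given $\zeta^m$ converges weakly to the law of $(1-1/l)\zeta(0,E]$.

Fix such a realization. Choose $N$ so that the total mass is below $\gamma Nl$ and the average law is within $1/l$ of its limit in $d_{BL}$. Put the missing mass at the point $Nl$ and extend the measure periodically. Its distribution function is a profile $\Pi$ with period $P=Nl$.

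The interval $(PV,PV+E]$ contains a multiple of $l$ with probability at most $1/l$. Otherwise it lies inside one of the pieces. Hence $\mu(\Pi)$ tends to the law of $\zeta(0,E]$ as $l\to\infty$. ∎

### A.4 Proof of Theorem 2.4

Use the same Poisson process for all $n$, and put $Z_j=\log\{U(n/\Gamma_j)/U(n/\Gamma_{k+1})\}$. Then
$$I_i=\sum_{j=i}^kv(u_j)(Z_j-Z_{j+1}).$$
Almost surely, $Z_{\lceil ku\rceil}\to\gamma\log(1/u)$ locally uniformly on $(0,1]$. The $Z_j$ are monotone and $v$ is continuous, so these Stieltjes sums converge:
$$I_{\lceil ku\rceil}\to\gamma\chi(u),\qquad\chi(u)=\int_u^1\frac{v(t)}t\,dt .$$
By (A.1) and the strong law, for all large $n$,
$$|I_i|\le Z_i\sup|v|\le C'\{1+\log(k/i)\},$$
where $C'$ is almost surely finite. By dominated convergence, the empirical variance of $I_1,\ldots,I_k$ tends to $\gamma^2\operatorname{Var}\chi(V)$.

Let $m(u)=\int_u^1w(t)t^{-1}\,dt$. Since $v(t)/t=w(t)/t+w'(t)$, we have $\chi=w(1)+m-w$. Integration by parts gives $\int_0^1m=\int_0^1w$ and $\int_0^1m^2=2\int_0^1mw$. Therefore
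$$\operatorname{Var}\chi(V)=\int_0^1(m-w)^2=\int_0^1w^2 .$$

Apply Lemma A.2 in design (H) to the $\widetilde Y_i$, whose mean is $\widehat\gamma$. Here $ks^2\to\sigma^2$ and $\varepsilon=O_p(k^{-1/2}\log k)$, which gives the endpoints. Under (B), the same lemma gives $\widetilde R(\gamma)=k(\widehat\gamma-\gamma)^2/\sigma^2+o_p(1)$. The normal limit in Theorem 2.1 completes the proof. ∎

### A.5 Proof of Theorem 3.1

Since $U=\lceil U^*\rceil$, condition (1.1) holds. On $(0,2k]$, the measure $d\Lambda_n$ consists of atoms at the points $x_m=nP(X^*>m)$, for integer $m$, with masses $\pi_m=x_m\log(1+1/m)$.

Put $\omega_m=x_m-x_{m+1}$. We have $U^*(n/x_m)=m$, so the von Mises condition gives $\log(1+1/m)=\{\gamma+o(1)\}\log(x_m/x_{m+1})$. Thus, uniformly over $x_m\le2k$,
$$\pi_m\sim\gamma\omega_m,\qquad\omega_m\sim\frac{x_m}{\gamma U^*(n/x_m)}\le C\kappa_n .$$
For each $\eta>0$, regular variation further gives
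$$\omega_m\sim\kappa_n(x_m/k)^{1+\gamma}\quad\text{uniformly over }\eta k\le x_m\le2k.\tag{A.13}$$
Summing the masses in an interval, we obtain for large $n$
$$\Lambda_n(y)-\Lambda_n(x)\le2\gamma(y-x+C\kappa_n),\qquad0\le x\le y\le2k.\tag{A.14}$$
In particular $J_n=O(\kappa_n)$. Note also that $\kappa_n=o(k)$.

Apply Lemma A.1 with $f(t)=t$, for which $H_f=G(y)\{\Lambda_n(y)-\Lambda_n(x)\}^2$. Expanding the square over pairs of atoms in $(0,k]$ gives
$$k\sigma^2(2+D_n)+o(k)=\sum_m\pi_mN_m,$$
where
$$N_m=\sum_{m'}\pi_{m'}e^{-|x_m-x_{m'}|}\big(1-e^{-\min(x_m,x_{m'})}\big)\int_0^\infty G\big(\max(x_m,x_{m'})+t\big)e^{-t}\,dt .$$
By (A.14), every unit interval has mass at most $C(1+\kappa_n)$. Hence $N_m\le C(1+\kappa_n)$, and the terms with $|x_m-x_{m'}|>\sqrt k$ contribute $o(1+\kappa_n)$ to $N_m$.

Suppose that $u=x_m/k\in[\eta,1-\eta]$, and write $\omega=\kappa_nu^{1+\gamma}$. By (A.13), the remaining atoms have masses $\gamma\omega\{1+o(1)\}$ and adjacent gaps $\omega\{1+o(1)\}$. For these atoms, the product of the last two factors in $N_m$ is $w(u)^2+o(1)$. Comparison with geometric series gives, uniformly in such $m$,
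$$N_m=\gamma\,w(u)^2\,\omega\coth(\omega/2)+o(1+\kappa_n).$$

By (A.3), the measure with mass $\pi_m/k$ at $x_m/k$ converges weakly to $\gamma$ times Lebesgue measure on $[0,1]$. The function $\omega\mapsto\omega\coth(\omega/2)$ is Lipschitz, so the functions
$$u\mapsto\frac{w(u)^2\,\omega\coth(\omega/2)}{1+\kappa_n},\qquad\omega=\kappa_nu^{1+\gamma},$$
are uniformly bounded and equicontinuous. Summing over $m$, and letting $n\to\infty$ and then $\eta\to0$, we find
$$\sigma^2(2+D_n)=\gamma^2\int_0^1w(u)^2\,\kappa_nu^{1+\gamma}\coth(\kappa_nu^{1+\gamma}/2)\,du+o(1+\kappa_n).$$
That is, $1+D_n=Q(\kappa_n)+o(1+\kappa_n)\sim Q(\kappa_n)$.

Finally, $J_n^2=O(\kappa_n^2)=o(k\kappa_n)=o(T^2)$. Lemma A.3 therefore applies and gives (2.4). ∎
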